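# EXPONENTIALLY MANY SPURIOUS OPTIMA IN DISTORTION RISK MEASURE-BASED POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global convergence results for policy gradient methods with a distortion risk measure (DRM) commonly assume a concave objective. A DRM is linear in the quantile function of the return, so one may hope that a long horizon and an unrestricted policy class produce a hidden concavity. We disprove this in the Fair Lottery, a stateless benchmark with two zero-mean actions. When the two risk levels are far apart, every regular distortion is arbitrarily close to one whose $N$-quantile objective has $2^{cN}$ spurious basins at all long horizons. With randomly sampled quantile levels, $2^{cN}$ basins appear with high probability and the distortion need not be changed. The basins lie in the set of attainable return distributions, so overparameterization cannot remove them. For any two distinct positive risk levels, we also prove that the set of attainable quantile functions is not convex.

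## 1 INTRODUCTION

Mean-based reinforcement learning (RL) is a nonconvex problem with a convex problem behind it. Attainable return distributions form a convex set, and the mean is linear on that set. Local optima of the mean are therefore artifacts of the policy parameterization.

Jiang et al. (2024) replace the mean by a DRM. Their algorithm, DPO, tracks $N$ quantiles and ascends a weighted sum $\hat J$ of them. Their global convergence theorem assumes that $\hat J$ is strictly concave in the policy parameter. This raises the question of whether a convex problem lies behind DRM optimization too.

Their Fair Lottery is the natural test case. The agent repeatedly chooses between two zero-mean lotteries, so there is nothing to explore and only risk matters. As the horizon grows, the effects of discreteness vanish. If the attainable quantile functions became convex in this limit, every DRM would give a linear program, whatever the shape of its distortion.

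We show that the opposite happens. When one lottery is much safer than the other, the number of basins can be exponential in $N$ (Theorem 1). This occurs arbitrarily close to every regular distortion, and it is typical when quantile levels are sampled. The barriers between basins are of order $\sqrt T$ at horizon $T$, the same order as the return. A local optimum can also secure an arbitrarily small fraction of the optimal value. For any two distinct positive risk levels, convexity fails and some $\hat J$ has no strictly concave parameterization (Theorem 2).

The mechanism behind Theorem 1 is as follows. A policy can build a tight cluster of returns with a nearly empty interval on its left, or on its right, but not on both sides. Weights that reward either arrangement force a binary choice. That choice can be made separately in each of about $cN$ windows of quantile levels.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 studies the local structure of attainable returns. Sections 5 and 6 prove the two theorems, and Section 7 concludes.

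## 2 RELATED WORK

### 2.1 Global Optimality in RL

Agarwal et al. (2021) and Bhandari and Russo (2024) prove global optimality of policy gradient methods for the mean. Zhang et al. (2020) use hidden concavity to treat concave functions of the occupancy measure. A DRM is concave under mixtures only if its distortion is concave, so these results do not cover general DRMs.

### 2.2 Optimization of DRMs

Jiang et al. (2025) and Cao et al. (2026) give convergence rates for DRM optimization by stochastic approximation. Dabney et al. (2018) evaluate DRMs at sampled quantile levels. Taking the quantile function as the decision variable succeeds for portfolio choice (He and Zhou 2011) and infinite-horizon stopping (Xu and Zhou 2013). Hu et al. (2021) reduce a finite-horizon gambling model to a nonlinear program. We know of no earlier lower bound on the number of DRM optima that survives the long-horizon limit.

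### 2.3 Controlled Variance

The limit of the Fair Lottery follows from the nonlinear central limit theorem (Peng 2019), an approach applied to bandits by Chen et al. (2023). Lemma 2 is a martingale version of the doubling property of Safonov and Yuan (1999). Lemma 4 uses the oscillating Brownian motion of Keilson and Wellner (1978).

## 3 PROBLEM FORMULATION & PRELIMINARIES

At each of $T$ steps the agent picks one of two centered uniform lotteries, with standard deviations $a\in(0,1)$ and $1$. The return $R$ is the undiscounted sum of rewards. All randomized history-dependent policies are allowed. Let $\mathscr A_T$ be the set of attainable laws of $R/\sqrt T$. It is convex and weakly compact, and the support of each member is an interval.

Write $F_\mu$ and $Q_\mu$ for the distribution and quantile functions of $\mu$. For a finite measure $\nu$ on $(0,1)$, set
$$J_\nu(\mu)=\int Q_\mu(v)\,\nu(dv).$$
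A distortion $w$ is *regular* if it is absolutely continuous and $w'$ is positive and continuous on $(0,1)$. The mean and the Wang and prospect theory distortions used by Jiang et al. (2024) are regular. With $\omega(v)=w'(1-v)$, we consider three objectives:
$$J=\int_0^1Q_\mu\,\omega\,dv,\qquad \hat J=\sum_{i=1}^NQ_\mu\Big(\frac{2i-1}{2N}\Big)\int_{(i-1)/N}^{i/N}\omega\,dv,\qquad \tilde J=\frac1N\sum_{i=1}^N\omega(V_i)Q_\mu(V_i).$$
These are the DRM, the objective of DPO, and the sampled objective. In the last, the $V_i$ are independent uniform levels, drawn once.

A *basin* in a compact set of laws is a relatively open subset $O$ with $\max_{\overline O}J_\nu>\max_{\partial O}J_\nu$. The difference is its *depth*. A basin contains a local maximizer, and it is *spurious* if it contains no global one. A continuous ascent path that starts in $O$ above the boundary level cannot leave $O$. This applies to the gradient flow of any continuous policy parameterization. A set of laws is a *persistent basin* if it is a basin in $\mathscr A_T$ for all large $T$, with depth bounded away from zero.

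A continuous martingale $X$ is *admissible* if $d\langle X\rangle_t=\sigma_t^2dt$ with $\sigma_t\in[a,1]$. Let $\mathscr A$ be the convex, weakly compact set of laws of $X_1$ for admissible $X$ with $X_0=0$. We often use the *Gaussian bound*: within time $t$ after a stopping time, $X$ rises by $y$ with conditional probability at most $e^{-y^2/2t}$. The same holds for falls.

**Lemma 1** As $T\to\infty$, $\mathscr A_T\to\mathscr A$ in the Hausdorff distance of the bounded Lipschitz metric.

*Proof.* For bounded Lipschitz $f$, dynamic programming identifies $\max_{\mathscr A_T}\int f\,d\mu$ with the sublinear expectation of $f$ at a normalized i.i.d. sum. By the nonlinear central limit theorem and the control representation of its limit (Peng 2019), this converges to $\max_{\mathscr A}\int f\,d\mu$. Tightness and the Arzelà–Ascoli theorem make the convergence uniform on the bounded Lipschitz unit ball. The sets are convex, so the minimax theorem gives the claim. ∎

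A *feedback* is a measurable function $\sigma(t,x)\in[a,1]$ on some time interval $[0,S]$. It defines a diffusion $Y$ that is unique in law (Stroock and Varadhan 1979), and its Fokker–Planck equation has a unique solution (Figalli 2008). Start $Y$ from Lebesgue measure and put
$$F(y)=\int_{\mathbb R}\big(P_z(Y_S\le y)-\mathbf 1\{z\le0\}\big)\,dz. \tag{1}$$
We call $q=F^{-1}$ the *profile* of the feedback. It describes the quantiles produced from a flat density. By translation and Brownian scaling, $u\mapsto(q(mu+u_0)-u_0)/m$ is also a profile for $m>0$. So is $u\mapsto-q(-u)$.

Throughout, $B(y,r)=[y-r,y+r]$. Positive constants $c,C$ depend only on $a$ unless stated otherwise.

## 4 LOCAL STRUCTURE OF ATTAINABLE RETURNS

### 4.1 Two Constraints

**Lemma 2** Let $X$ be admissible with $X_0=0$, and let $\mu_t$ be the law of $X_t$ for $t\in[1/2,1]$. Then
$$\mu_t(B(y,r))\ge c\,r^Ce^{-Cy^2}\qquad(y\in\mathbb R,\ 0<r\le1), \tag{2}$$
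$$\mu_t(B(y,2r))\le C\mu_t(B(y,r))\qquad(|y|\le4,\ r>0). \tag{3}$$

*Proof.* Put $A=a^{-2}$, $n=4A$, $\theta_s=t-s+\rho^2$ and $Z_s=(X_s-y)/\sqrt{\theta_s}$. The process $\theta_s^{-n}f(Z_s)$ has drift $\theta_s^{-n-1}\mathcal Lf(Z_s)$, where
$$\mathcal Lf=nf+\tfrac12zf'+\tfrac12\sigma_s^2f''.$$
For $b\ge2$ let $\chi(z)=(e^{-Az^2}-e^{-Ab^2})^+$. On $|z|<b$,
$$\mathcal L\chi\ge n\chi+A(z^2-1)e^{-Az^2}\ge Ae^{-Az^2},$$
because $\chi\ge e^{-Az^2}/2$ when $z^2\le2$. The kinks of $\chi$ are convex, so $\theta_s^{-n}\chi(Z_s)$ is a submartingale. Taking $b=2|y|+2$ and $\rho=r/b$ gives (2).

Now take $b=\sqrt{8n}+10$. We have $\mathcal Le^{-z^2/4}\le(n-z^2/8)e^{-z^2/4}$. For small $\delta>0$, the function $f=\chi-\delta e^{-z^2/4}$ therefore satisfies $\mathcal Lf\ge0$ everywhere and $f>0$ on $[-6,6]$. Since $|Z_0|\le6$, we get $\mathbb Ef((X_t-y)/\rho)\ge0$. Hence
$$\mu_t(B(y,b\rho))\ge\delta e^{-b^2}\mu_t(B(y,2b\rho))$$
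for every $\rho>0$, which is (3). ∎

As usual, the doubling property (3) implies
$$c(|I|/|I'|)^C\le\mu_t(I)/\mu_t(I')\le C(|I|/|I'|)^c\quad\text{for intervals }I\subset I'\subset[-4,4]. \tag{4}$$
By (2), every law in $\mathscr A$ has full support. Its quantiles are therefore continuous in the level and under weak convergence.

The second constraint says that a tight cluster cannot be isolated.

**Lemma 3** If $\mu\in\mathscr A$, $0<d\le1$ and $0\le r\le ad/20$, then for every $x$,
$$\mu\{y:r<|y-x|<d\}\ge\frac a{25}\,\mu(B(x,r)).$$

*Proof.* Let $X_1\sim\mu$ and $E=\{r<|X_1-x|<d\}$. Condition on the history at $t_0=1-d^2/32$. Let $\tau$ be the first time from $t_0$ on at which $|X-x|=d/2$. By Chebyshev's inequality, $P(E\mid\tau\le1)\ge1/2$.

If $|X_{t_0}-x|\ge d/2$, then ending in $B(x,r)$ requires $\tau\le1$. So $P(E)\ge P(X_1\in B(x,r))/2$.

Otherwise let $f(t,y)=\mathbb E|y-x+aW_{1-t}|$, with $W$ a Brownian motion. By convexity, $f(t,X_t)$ is a submartingale. At $t_0$ it is at least $ad/(4\sqrt\pi)>0.14\,ad$. At $\tau\wedge1$ it is at most $d$, and it is at most $r$ outside $E\cup\{\tau\le1\}$. Thus $P(E\cup\{\tau\le1\})\ge0.09a$, and $P(E)\ge a/25$. ∎

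Set $\eta=a/100$ and $K=20/a$. Fix a *site* $v_0\in[1/3,2/3]$ and a small width $h$. Let $q_1,\dots,q_4$ be averages of $Q_\mu(v_0+hu)$ against fixed smooth probability densities in $u$, supported respectively in
$$[-1-3\eta,-1-2\eta],\quad[-1-\eta,-1],\quad[1,1+\eta],\quad[1+2\eta,1+3\eta].$$
Choose the four densities symmetrically about $0$. Define the linear functionals
$$d_-=q_2-q_1,\qquad d_0=q_3-q_2,\qquad d_+=q_4-q_3,$$
$$D=d_+-d_-,\qquad G=d_-+d_+-Kd_0=\int Q_\mu(v_0+hu)g(u)\,du.$$
Here $g$ is smooth, is supported in $[-2,2]$, and has integral zero. The same functionals apply to a profile $q(u)$.

For small $h$, (2) gives $d_\pm\le1$. The interval $[q_2,q_3]$ has mass at least $2h$. The intervals $(q_1,q_2)$ and $(q_3,q_4)$ have total mass at most $6\eta h<2ha/25$. Lemma 3 therefore shows that on $\mathscr A$,
$$\min(d_-,d_+)\le Kd_0/2,\qquad\text{and hence}\qquad G\le|D|. \tag{5}$$

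### 4.2 Building a Gap on One Side

**Lemma 4** There is an absolute constant $a_0>0$ such that, for $a\le a_0$ and either sign $s$, some profile has $d_s>Kd_0$.

*Proof.* By reflection it suffices to treat $d_-$.

First use the 2-periodic feedback equal to $1$ on $(-1,0)$ and to $a$ on $(0,1)$. On the circle, the distribution converges to the invariant density proportional to $\sigma^{-2}$, with mass $2$ per period. After a long time, $[-1,0]$ has mass at most $2a^2$ and $[0,\sqrt a]$ has mass at least $\sqrt a$.

Then, for time $a$, use $\sigma=a$ on $x<0$ and $\sigma=1$ on $x\ge0$. Started from $0$, this diffusion is negative with probability $1/(1+a)$, and $|Y|/\sigma(Y)$ is a reflected Brownian motion (Keilson and Wellner 1978). Put $\zeta=a^{5/4}$. A path that hits $0$ ends below $-\zeta$ with probability at most $2\exp(-a^{-1/2}/2)$.

A fixed fraction of the mass in $[0,\sqrt a]$ hits $0$. The mass reaching $-1/2$ from below $-1$ is exponentially small in $1/a$. So for small $a$, the final mass of $[-\zeta,0]$ is at least an absolute constant times $\sqrt a$, and that of $[-1/2,-\zeta]$ is at most $3a^2$.

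Measure ranks in units of $m=a^{3/4}$, and give the point $-\zeta$ rank $-1-\eta$. For small $a$ we have $\eta m>3a^2$ and $m\ll\sqrt a$. Ranks in $(-1-\eta,1+\eta]$ then lie in $[-\zeta,0]$, and ranks below $-1-2\eta$ lie below $-1/2$. Up to a common scale factor, $d_0\le\zeta$ and $d_-\ge1/2-\zeta$. Since $K\zeta=20a^{1/4}\to0$, the claim follows. ∎

The next lemma inserts this profile into an arbitrary attainable law. The disturbance decays away from the site and is proportional to the gain.

**Lemma 5** Let $a\le a_0$. There is $h_0>0$ with the following property. For $h\le h_0$, any site $v_0$, any sign $s$ and any $\mu\in\mathscr A$, there are $\mu'\in\mathscr A$ and $\ell>0$ such that, with $u=(v-v_0)/h$,

(a) $d_s(\mu')-Kd_0(\mu')\ge c\ell$;

(b) $|Q_{\mu'}(v)-Q_\mu(v)|\le C\ell(1+|u|)^{-3}$ for all $v\in(0,1)$;

(c) $|Q_\mu(v)-Q_\mu(v_0)|\le C\ell(1+|u|)^C$ for $v\in[1/4,3/4]$.

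*Proof.* We choose large constants $M$ and then $\Lambda$, and finally a small $h_0$. Let $X_1\sim\mu$. For $0<\ell\le1/2$ put
$$t_0=1-\ell^2,\qquad x=Q_{\mu_{t_0}}(v_0)\in[-2,2],\qquad H=\mu_{t_0}(B(x,\ell)).$$
By Lemma 2, $H$ is continuous in $\ell$ and $c\ell^C\le H\le C\ell^c$. Choose $\ell$ with $H=\Lambda h$. Then $\ell\to0$ uniformly as $h\to0$.

Let $Z$ be any admissible continuation of $X$ after $t_0$. The Gaussian bound and (3) give, for $t\in[t_0,1]$ and $|y|\le4$,
$$|P(Z_t\le y)-P(X_{t_0}\le y)|\le\mathbb Ee^{-(X_{t_0}-y)^2/2\ell^2}\le C\mu_{t_0}(B(y,\ell)). \tag{6}$$
Together with (3) and Chebyshev's inequality, this yields
$$|F_\mu(x)-v_0|\le CH,\qquad H/2\le\mu(B(x,3\ell))\le CH. \tag{7}$$
Once $\Lambda$ is fixed, (c) follows from (7) and (4).

*Step 1: flatten the density.* Let $\tau$ be the first time from $t_0$ on at which $X\in B(x,2M\ell)$. The Gaussian bound and (3) give $P(\tau\le1)\le C_MH$. Let $Z$ follow $X$ until $\tau$ and move as a standard Brownian motion afterwards.

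For $t\in[1-\ell^2/2,1]$, the density $p_t$ of $Z_t$ on $B(x,3M\ell/2)$ is a mixture of Gaussian densities. Each component either started at $t_0$ or is centered at distance at least $M\ell/2$ from this interval. So on this interval,
$$c_MH/\ell\le p_t\le C_MH/\ell,\qquad|p_t'|\le C_MH/\ell^2. \tag{8}$$
At $y=x\pm M\ell$, (4) bounds the right side of (6) by $CM^{-c}$ times the $\mu_{t_0}$-mass between $x$ and $y$. Fix $M$ with $CM^{-c}<1$. The $v_0$-quantile $x_t$ of $Z_t$ then lies in $B(x,M\ell)$.

*Step 2: insert the profile.* Take the feedback of Lemma 4, with duration $S$ and profile $q$. By (8), $h/p_t(x_t)$ is comparable to $\ell/\Lambda$. For large $\Lambda$, the intermediate value theorem gives $t_1\in[1-\ell^2/2,1]$ with
$$1-t_1=S\lambda^2,\qquad\lambda=h/p_{t_1}(x_{t_1}).$$
Let $X'$ follow $Z$ until $\max(\tau,t_1)$ and then use the feedback $\sigma((t-t_1)/\lambda^2,(y-x_{t_1})/\lambda)$. Let $\mu'$ be the law of $X'_1$.

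Consider $h^{-1}$ times the law of $(Z_{t_1}-x_{t_1})/\lambda$. By (8), it has density $1+O(|z|/\Lambda)$ on $|z|\le c\Lambda$, and all paths there use the feedback from $t_1$ on. By (3) and the Gaussian bound, its mass on $[-z,z]$ is at most $C(1+z)^C$, uniformly in $\Lambda$. Under any admissible control, the integrand in (1) has Gaussian decay in $z$. Therefore, for each $y$,
$$\big(F_{\mu'}(x_{t_1}+\lambda y)-v_0\big)/h\longrightarrow F(y)\quad\text{as }\Lambda\to\infty.$$
The convergence is uniform in $\mu$, $v_0$ and $h\le h_0(\Lambda)$. Hence $d_i(\mu')/\lambda\to d_i(q)$ for $i\in\{-,0,+\}$. Fixing a large $\Lambda$ proves (a).

*Step 3: bound the disturbance.* Write $z=|y-x|/\ell$. The processes $X$ and $X'$ agree unless $\tau\le1$, so
$$|F_{\mu'}(y)-F_\mu(y)|\le CHe^{-cz^2}. \tag{9}$$
For $0<r\le\ell$ we also have
$$\mu(B(y,r))\ge cH(r/\ell)^C(1+z)^{-C}e^{-C\ell^2z^2}. \tag{10}$$
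This follows from (4) and (7) when $|y-x|\le1$, and from (2) otherwise.

Take $y=Q_\mu(v)$ and $r=\ell e^{-c'z^2}$ with $c'$ small. For small $\ell$ and $z$ at least a constant $z_0$, (10) shows that $(y-r,y)$ and $(y,y+r)$ each have more mass than the error (9) at $y\pm r$. Thus
$$|Q_{\mu'}(v)-Q_\mu(v)|\le\ell e^{-c'z^2}.$$
For $z<z_0$, monotonicity of quantiles gives the bound $C\ell$. Finally, (3) and (7) give $1+|u|\le C(1+z)^C$. This proves (b). ∎

## 5 LANDSCAPE ANALYSIS

Fix $a\le a_0$ and $\varepsilon>0$ with $\varepsilon\|g\|_\infty\le1/2$. For sites $v_1,\dots,v_k$, define the rescaled weights $\nu_j(I)=\nu(v_j+hI)/h$.

**Assumption 1** The measure $\nu$ is finitely supported or has a bounded density. The sites are at least $2Lh$ apart, and for each $j$,

(a) $|\nu_j(I)-\int_I(1+\varepsilon g)\,du|\le\delta$ for every interval $I\subset[-L,L]$;

(b) $\nu_j([-u,u])\le B_0u$ for all $u\ge1$.

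Part (a) says that the weights near a site resemble those of the mean plus a small multiple of $G$. Part (b) only limits the growth of the remaining weights. Let $D_j,G_j$ be the functionals at site $v_j$. For $s\in\{-1,1\}^k$, define the disjoint sets
$$O_s=\{\mu:s_jD_j(\mu)>0\text{ for all }j\}.$$

**Lemma 6** Given $a,\varepsilon,B_0$, there are $L,\delta,h_1>0$ such that Assumption 1 with $h\le h_1$ makes every $O_s$ a basin in $\mathscr A$ and a persistent basin. Each maximizer of $J_\nu$ on $O_s\cap\mathscr A$ has $G_j>0$ for all $j$.

*Proof.* Write $x^-=\max(-x,0)$. Let $\mu$ maximize over $\mathscr A$ the penalized objective
$$J^s=J_\nu-2\varepsilon h\sum_j(s_jD_j)^-.$$
Put $\Gamma_j=G_j-2(s_jD_j)^-$. By (5), $\Gamma_j\le s_jD_j$. We claim that $\Gamma_j(\mu)>0$ for every $j$.

Suppose $\Gamma_j(\mu)\le0$, and apply Lemma 5 at $v_j$ with sign $s_j$. Part (a) of that lemma and (5) give $s_jD_j(\mu')>0$ and $\Gamma_j(\mu')\ge c\ell$.

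Let $\Delta(u)=(Q_{\mu'}-Q_\mu)(v_j+hu)$, extended by zero. Both laws are centered, so
$$\int\Delta\,(1+\varepsilon g)\,du=\varepsilon\big(G_j(\mu')-G_j(\mu)\big).$$
By Lemma 5(b) and (c), the supremum and total variation of $\Delta$ on $[-L,L]$ are at most $C_L\ell$. Integration by parts shows that replacing $(1+\varepsilon g)\,du$ by $\nu_j$ changes the integral over $[-L,L]$ by at most $C_L\delta\ell$.

Outside $[-L,L]$, Lemma 5(b) and Assumption 1(b) bound the change by $C(B_0+1)L^{-2}\ell$. The other $D_i$ change by at most $C\ell\sum_{n\ge1}(nL)^{-3}$ in total. Therefore
$$J^s(\mu')-J^s(\mu)\ge h\ell\big(c\varepsilon-C(B_0+1)L^{-2}-C_L\delta\big).$$
Choose $L$ large and then $\delta$ small. The right side is positive, which is a contradiction.

Thus every maximizer of $J^s$ lies in $O_s$ and has all $G_j>0$. Since $J^s=J_\nu$ on $\overline{O_s}$, compactness shows that $O_s$ is a basin in $\mathscr A$.

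On $\mathscr A$ and all the $\mathscr A_T$, second moments are at most $1$ and supports are intervals. So $J_\nu$ and the $D_j$ are weakly continuous on the union of these sets. By Lemma 1, the maximizer is approximated from $O_s\cap\mathscr A_T$. Any limit of boundary points has $J^s=J_\nu$ and some $D_j=0$, so its value is lower by a fixed margin. The basin is therefore persistent. ∎

We can now state the main result.

**Theorem 1** Let $0<a\le a_0$, and let $w_0$ be any regular distortion.

(a) For every $\varepsilon_0>0$ there is $c>0$ such that, for all large $N$, some distortion $w$ with $|w'/w_0'-1|\le\varepsilon_0$ gives $\hat J$ at least $2^{cN}$ disjoint persistent basins. At most one of them is not spurious for large $T$.

(b) There is $c>0$ such that the sampled objective $\tilde J$ of $w_0$ itself has at least $2^{cN}$ disjoint persistent basins, with probability tending to one as $N\to\infty$.

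(c) For every $\varepsilon_0>0$, some smooth distortion gives the exact DRM $J$ a persistent basin whose best value, for large $T$, is positive and less than $\varepsilon_0\max_{\mathscr A_T}J$.

*Proof.* Let $\omega_0(v)=w_0'(1-v)/w_0'(1/2)$. Multiplying an objective by a positive constant does not affect its basins. In (a) and (b), take $h=m/N$ with $m$ a large constant. Place sites $2Lh$ apart in a fixed neighborhood of $1/2$ on which $|\omega_0-1|\le\delta/(100L)$. There are at least $cN$ sites. In both cases $B_0$ depends only on $w_0$, so it is fixed before $L$, $\delta$ and $m$.

(a) Take $\varepsilon$ small, and take $\omega$ proportional to
$$\omega_0(v)\Big(1+\varepsilon\sum_jg\big((v-v_j)/h\big)\Big).$$
Moving the weight of each grid cell to its midpoint changes $\nu_j(I)$ by $O(1/m)$. So Assumption 1 holds for large $m$, and Lemma 6 gives the basins.

The support function of the compact set of grid quantile vectors of $\mathscr A$ is differentiable almost everywhere. After an arbitrarily small change of the weights, the optimal grid vector is therefore unique.

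Suppose that global maximizers $\mu,\mu'\in\mathscr A$ lie in different basins, say with $D_j(\mu)<0<D_j(\mu')$. Since $G_j>0$ at both, (5) gives
$$d_-(\mu)>Kd_0(\mu)/2,\qquad d_+(\mu')>Kd_0(\mu')/2.$$
Let $y_1,\dots,y_4$ be their common quantiles at the grid levels just below $u=-1-3\eta$, just above $-1$, just below $1$, and just above $1+3\eta$. Then
$$\min(y_2-y_1,\,y_4-y_3)>K(y_3-y_2)/2.$$
The two outer intervals have total mass at most $(6\eta+4/m)h$, and the inner one has mass at least $(2-2/m)h$. For large $m$ this contradicts Lemma 3. So all basins except at most one are strictly suboptimal in $\mathscr A$. By Lemma 1 they remain so for large $T$.

(b) Around a site, the points $(V_i-v_j)/h$ converge to a Poisson process of intensity $m$, and each carries $\nu_j$-weight close to $1/m$. For large $m$, Assumption 1(a) holds whenever the points in $[-L,L]$ lie close to a fixed configuration that cuts $(1+\varepsilon g)\,du$ into masses $1/m$. This event has limiting probability $p>0$.

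Let $n_j(u)$ count the levels with $Lh<|V_i-v_j|\le uh$. The total weight is at most twice its mean with probability tending to one. Given this and Assumption 1(a), part (b) of the assumption holds if $n_j(u)\le4mu$ for all integers $u\ge L$. Chernoff's bound gives $P(n_j(u)>4mu)\le e^{-mu/2}$.

Fix $U>L$. Require the configuration above, and require the count bounds for $u\le U$. This event has limiting probability at least $p/2$ and depends only on a window of length $2Uh$. Disjoint windows are asymptotically independent. By Chebyshev's inequality, at least a fraction $p/4$ of the sites satisfy it, with probability tending to one.

The expected fraction of sites violating a count bound with $u>U$ is $O(e^{-U/2})$. Apply Markov's inequality, let $N\to\infty$, and then let $U\to\infty$. At least a fraction $p/8$ of the sites satisfy Assumption 1, with probability tending to one. Lemma 6 applies to those sites.

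(c) Use one site and a small $h$. For $\theta\in[0,1]$ let $G^\theta=\theta d_-+d_++-Kd_0$, where the last term is $-Kd_0$ as in $G$. The mean plus a small positive multiple of $G^\theta$ is a DRM with a smooth distortion, and the mean is zero for every policy.

Let $V(\theta)$ be the maximum of $G^\theta$ on $\mathscr A\cap\{D\le0\}$. This function is continuous. Inequality (5) gives $V(0)\le0$, and Lemma 5 gives $V(1)>0$. Also, by (5), $G^\theta\le0$ on $\{D=0\}$. Finally, Lemma 5 gives
$$\max_{\mathscr A}G^\theta\ge\max_{\mathscr A}(d_+-Kd_0)>0$$
uniformly in $\theta$. Choose $\theta$ with $V(\theta)$ positive and sufficiently small. By Lemma 1, $\{D<0\}$ is the required persistent basin. ∎

For comparison, the exact DRM of a convex distortion, such as the Wang distortion of Jiang et al. (2024), cannot have two disjoint basins here. Mixing any law with that of the always-safe policy decreases it in convex order and so does not decrease the DRM. Every basin therefore contains the always-safe law. Theorem 1(b) shows that sampling the quantile levels destroys this property.

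## 6 ARBITRARY RISK LEVELS

For moderate $a$, the gap construction is unavailable. We instead average two periodic profiles and violate an inequality that all attainable laws satisfy.

**Theorem 2** For every $a\in(0,1)$ there are $\mu^+,\mu^-\in\mathscr A$ such that no $\mu\in\mathscr A$ has $Q_\mu\ge(Q_{\mu^+}+Q_{\mu^-})/2$. Moreover, for all large $N$ and all $T\ge T_0(N)$, some objective $\hat J$ has two distinct optimal quantile vectors on $\mathscr A_T$. No parameterization of $\mathscr A_T$ by a convex set makes that objective strictly concave.

*Proof. Step 1: an inequality.* Tile the $u$-axis with alternating slow cells of length $\pi/a$ and fast cells of length $\pi$. Set $(\sigma,s)=(a,1)$ on slow cells and $(\sigma,s)=(1,-1)$ on fast cells. In a cell centered at $u_c$, let $y=\sigma\cdot(u-u_c)\in[-\pi/2,\pi/2]$. Let $q_*'=\sigma^2$, and write $\langle\cdot\rangle$ for the average in $u$ over a period. Then $\langle\sigma^2\rangle=a$.

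Define a periodic $C^2$ function $\phi$ by $\phi(q_*(u))=f(u):=s\sigma\cos y$. Then $\langle f\rangle=0$ and $\max(a^2\phi'',\phi'')=-\phi$. For admissible $X$ and any $x_0$, the process $e^{t/2}\phi(X_t-x_0)$ is thus a supermartingale, so
$$\mathbb E\phi(X_t-x_0)\le e^{-t/2}. \tag{11}$$
The function $\Phi=f/\sigma^2$ satisfies $\Phi'=\phi'(q_*)$ and $\Phi''=-f$.

*Step 2: periodic profiles.* Suppose that positive functions $r(t,u)$ and $b(t,u)$ are periodic in $u$, that $b$ is $C^1$ in $u$, and that
$$r_t=-b_{uu}/2,\qquad a^2\le rb\le1. \tag{12}$$
Suppose that $r=a$ initially. Define $q$ by $q_u=r$ and $q_t=-b_u/2$, starting from $q=au$. For test functions $\varphi$,
$$\frac d{dt}\int\varphi(q)\,du=\frac12\int\varphi''(q)\,rb\,du.$$
This is the Fokker–Planck equation of the feedback with variance $rb$ at the point $q(t,u)$. By uniqueness, $q(t,u/a)$ is its profile up to a shift in $u$. The shift is zero, because both functions differ from $u$ by a periodic function of mean zero.

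Any periodic $r_0$ with mean $a$ and values in a compact subset of $(a^2,1)$ can be reached in this way. It suffices to interpolate linearly from $a$ to $r_0$ over a long time $S$, with $b=1+O(1/S)$.

*Step 3: three modes.* Choose $\gamma\in(0,1/2)$ with $\tan^2(\gamma\pi/2)=a$. Let
$$\psi=\pm\frac{\cos\gamma y}{\cos(\gamma\pi/2)}\ \text{ on fast cells},\qquad\psi=\pm\frac{\sin\gamma y}{\sin(\gamma\pi/2)}\ \text{ on slow cells},$$
with signs chosen for continuity. The choice of $\gamma$ makes $\psi$ a $C^1$ solution of $\psi''=-\gamma^2\sigma^2\psi$. Its period is four cells, and that of $\psi^2$ is two cells. Since $\psi^2<1$ where $f>0$ and $\psi^2>1$ where $f<0$, we have $\langle f\psi^2\rangle<0$. Fix $\kappa>0$ such that $\xi=\psi^2+\kappa s$ still has $\langle f\xi\rangle<0$.

Let $B_2$ be the two-cell periodic solution of $B_2''=2\gamma^2\sigma^2R_2$, where $R_2=\xi-B_2$. It exists because the transfer matrix of the homogeneous equation has determinant $1$ and trace
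$$2\cos^2(\sqrt2\gamma\pi)-(a+a^{-1})\sin^2(\sqrt2\gamma\pi)<2.$$
Multiplying the equation by $\Phi$ and integrating by parts gives
$$\langle fR_2\rangle=\frac{\langle f\xi\rangle}{1-2\gamma^2}<0. \tag{13}$$

Let $R_3=C_3s\sigma^{-1}\cos(\sqrt{2/3}\,y)$ and $B_3=s-R_3$, with $C_3>0$ chosen to make $B_3$ continuous. Then $B_3$ is $C^1$, $B_3''=\frac23\sigma^2R_3$, and $sR_3\ge c$.

For $\alpha=\alpha_0e^{-\gamma^2t/2}$ and $\beta=\beta_0e^{-t/3}$, set
$$r^\pm=\sigma^2(1\pm\alpha\psi+\alpha^2R_2+\beta R_3),\qquad b^\pm=1\mp\alpha\psi+\alpha^2B_2+\beta B_3.$$
These satisfy the equation in (12), and
$$r^\pm b^\pm/\sigma^2=1+s(\kappa\alpha^2+\beta)+O(\alpha^3+\alpha\beta+\beta^2).$$
For $0<\alpha_0\ll\beta_0\ll1$, the inequalities in (12) hold for all $t\ge0$. Also, $r^\pm(0,\cdot)$ have mean $a$ and take values in a compact subset of $(a^2,1)$. Step 2 therefore gives flows $q^\pm$ that start from $au$.

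Their average has the form $\bar q=q_*+x_0+\Delta$, where $\Delta$ is periodic with mean zero and $\Delta'=\sigma^2(\alpha^2R_2+\beta R_3)$. Since $\gamma^2<1/3$, we have $\beta=o(\alpha^2)$ as $t\to\infty$. By (13),
$$\langle\phi(\bar q-x_0)\rangle=\langle\Phi'\Delta\rangle+O(\alpha^4)=-\alpha^2\langle fR_2\rangle+o(\alpha^2)>0 \tag{14}$$
for large $t$. Fix such a $t$.

*Step 4: starting from a point.* Run a standard Brownian motion for time $S'$, and then run either of the two periodic feedbacks. Let $Q^\pm$ be the final quantile functions, and let $\Psi$ be the distribution function of $N(0,S')$.

As $S'\to\infty$, the Gaussian density becomes flat on bounded scales. Formula (1) and the Gaussian bound give $Q^\pm(\Psi(x))-q^\pm(x/a)\to0$, uniformly for bounded $x/\sqrt{S'}$. Hence
$$\int_0^1\phi\big((Q^++Q^-)/2-x_0\big)\,dv$$
tends to the positive number in (14). The bound (11) tends to zero. For large $S'$, the average quantile function is therefore unattainable. Brownian scaling reduces the total time to $1$. All the laws are centered, so domination would force equality. This proves the first claim.

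*Step 5: finite $N$ and $T$.* By compactness of $\mathscr A$, for all large $N$ no law in $\mathscr A$ dominates the average at all $N$ grid levels. Let $\mathcal S\subset\mathbb R^N$ be the compact set of grid quantile vectors of $\mathscr A_T$. By Lemma 1, for large $T$ some midpoint of two points of $\mathcal S$ is dominated by no point of $\mathcal S$.

Suppose that every strictly positive weight vector had a unique maximizer on $\mathcal S$. Then all its maximizers on $\operatorname{conv}\mathcal S$ would lie in $\mathcal S$. In a compact convex set, maximizers of strictly positive weights are dense among the Pareto optimal points (Arrow et al. 1953). So every Pareto optimal point of $\operatorname{conv}\mathcal S$ would lie in $\mathcal S$. One of these dominates the midpoint, which is a contradiction.

Any strictly positive weights, once normalized, are those of some $\hat J$. A strictly concave function has at most one maximizer, so the last claim follows. ∎

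## 7 CONCLUSION

Long horizons and unrestricted policies do not make DRM optimization concave, even with two actions and no state. The concavity assumption in the convergence theory of DPO therefore cannot be secured in general by a larger network or a different parameterization.

The results have limits. The proof gives a very small threshold $a_0$, and above it we prove nonconvexity and nonuniqueness rather than spurious basins. The depths in Theorem 1(a) and (b) stay positive as $T$ grows but need not do so as $N$ grows. The policies that realize the basins use time and accumulated reward, and we make no claim about where DPO goes from a standard initialization. It remains open whether the midpoint grid creates many basins without any change to the distortion.
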